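# A Short Proof of the Descent Property for Maximum Smoothed Likelihood in Multivariate Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Levine, Hunter and Chauveau proved that their algorithm for fitting a finite mixture of product densities never increases a smoothed negative loglikelihood. We give a shorter proof. The change in the logarithm of the smoothed mixture is bounded pointwise using $\log t\le t-1$, and the bound integrates to at most zero because the old and new parameters are normalized. No optimization problem is solved, and neither Jensen's inequality nor a Kullback–Leibler divergence is needed. As in the original proof, the bandwidth is fixed, smoothing acts on each coordinate separately, and the smoothed log-densities must be finite at the starting point. The domain need not be compact, and the kernel may be any probability density (a bounded one for finite samples). Under the same assumptions, we show that in $r$ dimensions the $r$th root of the ratio of the old smoothed mixture to the new one has mean at most one under the target distribution.

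**Keywords:** descent property, EM algorithms, nonlinear smoothing, nonparametric mixtures

## 1 Introduction

Consider observations in $\mathbb R^r$ from a population made up of a known number $m$ of subpopulations, within each of which the coordinates are independent. Their density has the form

$$
\sum_{j=1}^m \lambda_j f_j(\mathbf x),\qquad f_j(\mathbf x)=\prod_{k=1}^r f_{jk}(x_k), \tag{1}
$$

where the $\lambda_j$ are nonnegative and sum to one, and the $f_{jk}$ are univariate densities of no prescribed form. We collect all the $\lambda_j$ and $f_{jk}$ in a single parameter $\boldsymbol\theta$.

Hall and Zhou (2003) showed that two such components can generally be identified once $r\ge3$, and Allman et al. (2009) extended this to every $m$ under a linear independence condition. For estimation, Benaglia et al. (2009) proposed a kernel-based iteration patterned on EM but with no known objective function. Levine et al. (2011) combined it with the nonlinear smoother of Eggermont and LaRiccia (1995) and Eggermont (1999). Their main result, Theorem 1 of their technical report, says that the resulting algorithm never increases a smoothed negative loglikelihood.

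The original proof constructs a majorizing functional by Jensen's inequality and then minimizes it, first over the proportions and then over the densities. Yu et al. (2019) and Levine (2025) argue similarly in related models. The most direct proofs we know are the two given by Zhu and Hunter (2016, Proposition 3.2 and Corollary 3.3). One expresses the decrease as a sum of Kullback–Leibler divergences, and the other bounds it below by such a sum. All of these proofs must evaluate or optimize an integral of smoothed logarithms.

The present article avoids that step. We apply $\log t\le t-1$ *before* integrating, to ratios that have the updated parameter in the denominator. Integration then produces the updated parameter as a factor, the two cancel, and only total masses remain. For a fixed bandwidth and coordinatewise smoothing, this proves descent from every starting point whose smoothed log-densities are finite, which includes every starting point allowed by Levine et al. The whole proof is in Section 3.

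The ingredients are classical. The identity we start from is the decomposition of Dempster et al. (1977), which Zhu and Hunter also use. Cancelling an update against the ratio of old to new parameters goes back to Baum and Eagon (1967), who treated polynomials by means of Hölder's inequality and the arithmetic–geometric mean inequality. Our contribution is an arrangement of these ideas in which one scalar inequality suffices.

## 2 The smoothed likelihood and the update

Let $\Omega_1,\dots,\Omega_r$ be Borel subsets of $\mathbb R$, with each $f_{jk}$ a probability density on $\Omega_k$. Fix a probability density $K$ on $\mathbb R$ and a bandwidth $h>0$, and put $K_h(u)=K(u/h)/h$. The linear and nonlinear smoothers are

$$
\mathcal S_k\phi(\mathbf x)=\int_{\Omega_k}K_h(x_k-u)\,\phi(u)\,du,
\qquad
\mathcal Nf_j=\prod_{k=1}^r\exp(\mathcal S_k\log f_{jk}). \tag{2}
$$

Given a target density $g$ on $\mathbb R^r$, write $dG=g\,d\mathbf x$. The smoothed mixture and the objective function are

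$$
p=\sum_{j=1}^m\lambda_j\,\mathcal Nf_j,
\qquad
\ell(\boldsymbol\theta)=\int\log\frac gp\,dG. \tag{3}
$$

We set $0\cdot\infty=0$, and an integral whose positive part diverges is given the value $+\infty$.

Call $\boldsymbol\theta$ *admissible* if every $\mathcal S_k|\log f_{jk}|$ is finite $G$-almost everywhere. Levine et al. assume that $\log f_j$ is integrable on a compact domain $\Omega=\prod_k\Omega_k$. This implies admissibility, since $\mathcal S_k|\log f_{jk}|$ is then a convolution of two integrable functions.

Starting from an admissible $\boldsymbol\theta$, the algorithm forms the weights

$$
w_j=\frac{\lambda_j\,\mathcal Nf_j}{p}, \tag{4}
$$

which sum to one, and moves to the parameter $\hat{\boldsymbol\theta}$ given by

$$
\hat\lambda_j=\int w_j\,dG,
\qquad
c_{jk}\,\hat f_{jk}(u)=\int K_h(x_k-u)\,w_j(\mathbf x)\,dG(\mathbf x). \tag{5}
$$

Here $c_{jk}\le1$ is the constant that makes $\hat f_{jk}$ a density on $\Omega_k$. In the degenerate case $c_{jk}=0$, we leave $f_{jk}$ unchanged. A component with $\lambda_j=0$ also has $\hat\lambda_j=0$ and may be deleted, so we take $\lambda_j$, $\hat\lambda_j$ and (almost everywhere) $w_j$ to be positive. We write $\hat p$ and $\hat w_j$ for the smoothed mixture and weights at $\hat{\boldsymbol\theta}$.

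**Remark:** Levine et al. introduce $\mathcal N$ through an $r$-dimensional integral, but their proof uses the product form (2), as in their equation (10). The two agree when no kernel mass falls outside the domain. Appendix 1 shows that otherwise the $r$-dimensional form can fail to descend under (5), and that our proof covers it once the update is adjusted.

## 3 The descent property

Let $\rho_{jk}=f_{jk}/\hat f_{jk}$, with $\rho_{jk}=\infty$ where $\hat f_{jk}=0$. We first record the cancellation, which also shows that the algorithm can be iterated.

**Lemma 1.** *If $\boldsymbol\theta$ is admissible, then for all $j$ and $k$,*

$$
\int w_j\,\mathcal S_k\rho_{jk}\,dG\;\le\;c_{jk}\;=\;\int w_j\,\mathcal S_k1\,dG, \tag{6}
$$

*and $\hat{\boldsymbol\theta}$ is admissible.*

**Proof:** For measurable $\phi\ge0$, Tonelli's theorem and (5) give

$$
\int w_j\,\mathcal S_k\phi\,dG=c_{jk}\int_{\Omega_k}\hat f_{jk}\,\phi\,du. \tag{7}
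$$

Since $\hat f_{jk}\rho_{jk}\le f_{jk}$, the choices $\phi=\rho_{jk}$ and $\phi=1$ yield (6).

Next, $|\log\hat f_{jk}|\le\hat f_{jk}+\rho_{jk}+|\log f_{jk}|$. Applying $\mathcal S_k$ to each term on the right gives a $G$-almost everywhere finite function: the first is a convolution of integrable functions, the second is finite by (6), and the third by assumption. □

By (4), $p=\lambda_j\mathcal Nf_j/w_j$ for every $j$, and likewise for $\hat p$. Dividing and using $\log t\le t-1$, we have $G$-almost everywhere

$$
\log\frac{p}{\hat p}
=\log\frac{\hat w_j}{w_j}+\log\frac{\lambda_j}{\hat\lambda_j}+\sum_k\mathcal S_k\log\rho_{jk} \tag{8}
$$

$$
\le\Big(\frac{\hat w_j}{w_j}-1\Big)+\Big(\frac{\lambda_j}{\hat\lambda_j}-1\Big)+\sum_k\mathcal S_k(\rho_{jk}-1). \tag{9}
$$

Multiply by $w_j$ and sum over $j$. The left side is unchanged, and the right side becomes a function $T$, integrable by (6), with

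$$
\int T\,dG=\int\sum_j(\hat w_j-w_j)\,dG+\sum_j(\lambda_j-\hat\lambda_j)+\sum_{j,k}\int w_j\,\mathcal S_k(\rho_{jk}-1)\,dG. \tag{10}
$$

The first two terms are each $1-1$, and the last is at most zero by (6). Integrating $\log(g/\hat p)\le\log(g/p)+T$ therefore proves the theorem of Levine et al.

**Theorem 1.** *If $\boldsymbol\theta$ is admissible and $\hat{\boldsymbol\theta}$ is defined by (5), then*

$$
\ell(\hat{\boldsymbol\theta})\le\ell(\boldsymbol\theta).
$$

**Remark:** If the two sides are finite and equal, nothing was lost in (9). Since $\log t<t-1$ for $t\ne1$, this forces $\hat\lambda_j=\lambda_j$ and, by (7), $f_{jk}=\hat f_{jk}$ almost everywhere on $\{\hat f_{jk}>0\}$. Both functions have mass one, so $\boldsymbol\theta$ is a fixed point.

## 4 Samples and blocks

### 4.1 The finite-sample algorithm

Now let $G$ be the empirical distribution of $\mathbf x_1,\dots,\mathbf x_n$, and let $\ell_n(\boldsymbol\theta)=-\sum_i\log p(\mathbf x_i)$. In deriving (10), we used the existence of a density for $G$ only to make $\mathcal S_k\hat f_{jk}$ finite $G$-almost everywhere. For a bounded kernel it is finite everywhere, and we obtain $\ell_n(\hat{\boldsymbol\theta})-\ell_n(\boldsymbol\theta)\le n\int T\,dG\le0$.

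**Corollary 1.** *If $K$ is bounded and $\boldsymbol\theta$ is admissible for the empirical distribution, then so is $\hat{\boldsymbol\theta}$, and $\ell_n(\hat{\boldsymbol\theta})\le\ell_n(\boldsymbol\theta)$.*

When $\Omega_k=\mathbb R$ and $K$ is symmetric, (5) is the iteration used in practice:

$$
\hat\lambda_j=\frac1n\sum_iw_j(\mathbf x_i),
\qquad
\hat f_{jk}(u)=\frac{\sum_iw_j(\mathbf x_i)K_h(u-x_{ik})}{\sum_iw_j(\mathbf x_i)}.
$$

### 4.2 Coordinates that share a density

Levine et al. also allow the coordinates to be partitioned into blocks. The coordinates in a block $B$ share a domain and, within component $j$, a density $f_{jB}$. The density update becomes

$$
c_{jB}\,\hat f_{jB}(u)=\sum_{k\in B}\int K_h(x_k-u)\,w_j(\mathbf x)\,dG(\mathbf x).
$$

Then (7) and (6) hold with the $G$-integrals summed over $k\in B$ and with $c_{jB}$ in place of $c_{jk}$. The admissibility argument and (10) need only these sums, so Theorem 1 and Corollary 1 hold for the block model too.

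## 5 A moment bound and an example

The pointwise argument also limits how far the smoothed likelihood can fall at individual points. We return to the model without blocks and rescale each ratio before linearizing it.

Extend $\rho_{jk}$ by the value $1$ outside $\Omega_k$, and put

$$
R_{jk}(\mathbf x)=\int_{\mathbb R}K_h(x_k-u)\,\rho_{jk}(u)\,du=1+\mathcal S_k(\rho_{jk}-1)(\mathbf x).
$$

By (6), $\int w_jR_{jk}\,dG\le\hat\lambda_j$. For fixed $\mathbf x$ and any $a>0$, applying $\log t\le t-1$ to $t=\rho_{jk}/a$ gives

$$
\mathcal S_k\log\rho_{jk}\le\log a+R_{jk}/a-1.
$$

Let $\tau=(p/\hat p)^{1/r}$. Use this bound in (8), with $a=\tau\hat\lambda_j/\lambda_j$ for $k=1$ and $a=\tau$ for $k\ge2$, and bound $\log(\hat w_j/w_j)$ as in (9). The remaining logarithms cancel. Multiplying by $\tau w_j$ and summing over $j$ leaves

$$
r\tau\le\sum_jw_j\Big(\frac{\lambda_j}{\hat\lambda_j}R_{j1}+\sum_{k\ge2}R_{jk}\Big).
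$$

The integral of the right side is at most $\sum_j\lambda_j+(r-1)\sum_j\hat\lambda_j=r$, which proves the following result.

**Theorem 2.** *Suppose that $G$ has a density, or that $G$ is an empirical distribution and $K$ is bounded. If $\boldsymbol\theta$ is admissible and $\hat{\boldsymbol\theta}$ is defined by (5), then*

$$
\int(p/\hat p)^{1/r}\,dG\le1.
$$

By Markov's inequality, the proportion of observations whose smoothed likelihood falls by a factor of $A$ or more in one step is at most $A^{-1/r}$.

The exponent $1/r$ cannot be increased. Take $\Omega_k=[0,2]$ and $K_h$ uniform on $[-\frac14,\frac14]$. Let $G$ give mass $\frac12$ to each of the cubes $[\frac14,\frac34]^r$ and $[\frac54,\frac74]^r$, either spread uniformly or placed at the centers. Put $\phi(u)=\int K_h(x_1-u)\,dG(\mathbf x)$, and let every $f_{jk}$ equal $\frac32\phi$ on $[0,1]$ and $\frac12\phi$ on $(1,2]$. This parameter is admissible, with $w_j=\lambda_j$ and $\hat f_{jk}=\phi$. Hence

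$$
\int(p/\hat p)^s\,dG=\tfrac12\left[(3/2)^{rs}+(1/2)^{rs}\right],
$$

which equals $1$ at $s=1/r$ and exceeds $1$ for every larger $s$.

## 6 Discussion

Relative to Levine et al. (2011), Section 3 dispenses with the majorizing functional, the use of Jensen's inequality and both minimizations. It verifies that the update descends without showing that the update minimizes anything. The majorization argument is still the natural way to discover the update.

The closest proof is that of Proposition 3.2 in Zhu and Hunter (2016), which also starts from the decomposition behind (8). They integrate the logarithms first. One must then exchange the order of integration for a signed integrand, reassemble the $r$ marginal integrals into a divergence between product functions, and appeal to the nonnegativity of two families of divergences. That nonnegativity itself rests on $\log t\le t-1$, so the two arguments have a common root. Indeed, in their setting, integrating the remainders discarded in (9) recovers their exact formula for the decrease. The saving comes from using the inequality first, so that the divergences never have to be formed or identified.

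This order of operations also needs fewer assumptions, because the only exchange of integrals, (7), has a nonnegative integrand. Zhu and Hunter work on a compact cube with a doubly stochastic kernel bounded above and away from zero. In a related model, Levine (2025, Remark 3) adds boundedness and integrability conditions to justify Fubini's theorem on noncompact domains. Theorem 1 requires only admissibility.

Finally, the bound (9) is affine in the reciprocals of the new proportions and densities. Bounds of this kind appear in the study of multiplicative algorithms for optimal design (Yu, 2010). The observation that a step need only keep an upper bound from rising underlies the majorization-equalization algorithms of Févotte and Idier (2011).

## Appendix 1: The smoother near the boundary

This appendix explains the remark in Section 2 and is not used in the proofs above. For admissible $\boldsymbol\theta$, the $r$-dimensional smoother satisfies

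$$
\log\widetilde{\mathcal N}f_j(\mathbf x)
=\int_\Omega\Big\{\prod_kK_h(x_k-u_k)\Big\}\log f_j(\mathbf u)\,d\mathbf u
=\sum_ka_k(\mathbf x)\,\mathcal S_k\log f_{jk}(\mathbf x),
$$

where $a_k=\prod_{l\ne k}\mathcal S_l1\le1$. It agrees with $\mathcal N$ when every $\mathcal S_l1$ equals one. Section 3 does not require the kernel to have mass exactly one. Thus Theorem 1 holds for $\widetilde{\mathcal N}$, with the same proof, if $K_h(x_k-u)$ is replaced by $a_k(\mathbf x)K_h(x_k-u)$ in both (2) and (5).

If $\widetilde{\mathcal N}$ is paired with the unmodified update (5), descent can fail. Let $r\ge2$, let $\Omega_k=[0,\frac32]$, and let $K_h$ be uniform on $[-\frac14,\frac14]$. Take $g$ to be the equal mixture of the uniform densities on $[0,\frac14]^r$ and $[\frac34,\frac54]^r$. On $[0,\frac32]$, define

$$
\phi(u)=\int K_h(x_1-u)\,dG(\mathbf x),\qquad
\psi(u)=\int a_1(\mathbf x)K_h(x_1-u)\,dG(\mathbf x).
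$$

On the first cube $\mathcal S_l1=\frac12+2x_l$ has mean $\frac34$, and on the second it equals $1$. Hence $\psi=(\frac34)^{r-1}\phi$ on $[0,\frac12]$ and $\psi=\phi$ on $[\frac12,\frac32]$. Both functions are piecewise linear with finitely many zeros, so their logarithms are integrable.

When all the $f_{jk}$ equal one density $f$, the objective built from $\widetilde{\mathcal N}$ is a constant minus $r\int\psi\log f$. By Gibbs' inequality, its unique minimizer is $f\propto\psi$. Started there, (5) returns $\hat f_{jk}\propto\phi$, and the objective strictly increases.
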